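# Solving Saddle Point Formulations of Linear Programs with Partial Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for linear programming spend most of their time computing reduced costs. We consider the saddle point formulation in which the primal variable is bounded in the 1-norm and the dual variable lies in a box. The standard bound for reaching relative primal-dual gap $\varepsilon$ in this formulation is $\tilde O(1/\varepsilon)$ passes over the constraint matrix $A$. In his thesis on the FWLP algorithm, Hough suggested that a method could gain by using only part of $A$ at each iteration.

We show that the gain is polynomial. Suppose $A$ is $m\times n$ with at most $s$ nonzeros per column, and let $N=\operatorname{nnz}(A)+m+n$. We give a randomized algorithm that finds a primal-dual pair with relative gap at most $\varepsilon$ using an expected
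$$\tilde O\Big(N+N^{2/3}n^{1/3}\varepsilon^{-2/3}+\min\{\sqrt{Nms},\,N^{3/4}m^{1/4}\}\,\varepsilon^{-1}\Big)$$
real arithmetic operations. In particular, the work of $\tilde O(\varepsilon^{-2/3})$ passes suffices for every matrix with $N\ge m\varepsilon^{-4/3}$. We apply the result to restarting, multimarginal optimal transport, and fractional hypergraph matching.

## 1 Introduction

Large linear programs usually have many more variables than constraints. Simplex codes exploit this by *partial pricing*: at most iterations they compute only some of the reduced costs $c-A^\top y$. First-order methods such as PDLP [4] compute all of them at every iteration.

Hough [11] proposed the first-order method FWLP for the saddle point formulation
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=c^\top x+y^\top(b-Ax),\qquad \mathcal X=\{x\ge0:\mathbf 1^\top x\le\xi\},\quad \mathcal Y=[-\eta,\eta]^m. \tag{1.1}$$
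His experiments suggested error $O(1/\sqrt k)$ after $k$ iterations, which is slower than PDLP. He argued that the method could still be useful, since a column need not be priced until it might become the most violated one [11, Section 6.3]. This raises the question of whether selective pricing can provably outperform the best methods that use all of $A$.

We answer this question positively. Call $(x,y)\in\mathcal X\times\mathcal Y$ an *$\varepsilon$-solution* if its primal-dual gap is at most $\varepsilon\,\xi\eta\|A\|_1$, where $\|A\|_1$ is the largest 1-norm of a column. Sherman's method and its refinements find one in time $\tilde O(N/\varepsilon)$ [14, 18]. Our algorithm, PPLP (Partial Pricing Linear Programming), finds one in expected time
$$\tilde O\Big(N+N^{2/3}n^{1/3}\varepsilon^{-2/3}+\min\{\sqrt{Nms},\,N^{3/4}m^{1/4}\}\,\varepsilon^{-1}\Big). \tag{1.2}$$
No assumption is made on the signs, magnitudes or pattern of the entries of $A$. Up to logarithms, the bound has three consequences.

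- It improves on $N/\varepsilon$ by a factor of at least $\min\{\varepsilon^{-1/3},(N/m)^{1/4}\}$.
- It is at most $N\varepsilon^{-2/3}+m\varepsilon^{-2}$. When the first term dominates, the error after $k$ passes' worth of work is $k^{-3/2}$ rather than $1/k$.
- If every column has $O(1)$ nonzeros and $m\le n$, it is $n\varepsilon^{-2/3}+\sqrt{mn}/\varepsilon$, compared with $n/\varepsilon$.

PPLP keeps the formulation of FWLP and its alternating order of updates, but it is not a Frank-Wolfe method. We prove nothing about FWLP itself. The bound (1.2) gives no improvement when $N=O(m)$.

### Outline

Sections 2 and 3 give notation and background, and Section 4 reviews earlier work. Section 5 introduces PPLP. We prove convergence in Section 5.1 and bound the cost of pricing in Section 5.2. The main result is Theorem 5.3.1. Restarting and applications follow in Sections 5.4 and 5.5.

## 2 Notation

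Subscripts on vectors count iterations, and $x(j)$ is the $j$th entry of $x$. We write $A(i,j)$ for an entry of $A$, $A_j$ for its $j$th column, and $|A|$ for its entrywise absolute value. Products, quotients and functions of vectors are entrywise. The probability simplex is $\Delta\subset\mathbb R^n$, the unit box is $\mathcal B=[-1,1]^m$, and $\operatorname{clip}$ is the projection onto $\mathcal B$. For $d>0$, let $\|v\|_d^2=\langle d,v^2\rangle$. For $x\ge0$ and $p>0$, not necessarily in $\Delta$, let
$$\mathrm{KL}(x\|p)=\sum_j\Big(x(j)\ln\frac{x(j)}{p(j)}-x(j)+p(j)\Big),\qquad H(x,p)=\|\sqrt x-\sqrt p\|_2 .$$

Arithmetic on real numbers, including $\exp$, $\ln$, rounding and drawing a uniform random number, has unit cost. The notation $\tilde O$ hides powers of $\ln(N/\varepsilon)$. We assume $A\neq0$ and $0<\varepsilon\le1$.

## 3 Background

### 3.1 The primal-dual gap

The gap of (1.1) is $\rho(x,y)=\max_{v\in\mathcal Y}\mathcal L(x,v)-\min_{u\in\mathcal X}\mathcal L(u,y)$. It can be evaluated in $O(N)$ time.

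Suppose the linear program $\min\{c^\top x:Ax=b,\ x\ge0\}$ has an optimal primal-dual pair with $2\|x^*\|_1\le\xi$ and $2\|y^*\|_\infty\le\eta$. Then $\rho(x,y)$ is an upper bound on both
$$c^\top x-b^\top y\qquad\text{and}\qquad \tfrac\eta2\|b-Ax\|_1+\tfrac\xi2\|[A^\top y-c]_+\|_\infty ,$$
by [13, Lemmas 3 and 4]. A small gap therefore certifies approximate feasibility and optimality.

From now on we allow $\mathcal Y$ to be any product of closed intervals of length at most $2\eta$.

### 3.2 A normalized problem

It will be convenient not to have to normalize primal iterates. For $x\ge0$ and $y\in\mathcal B$, define
$$G(x,y)=\max_{v\in\mathcal B}\mathcal L(x,v)-\min_{u\in\Delta}\mathcal L(u,y).$$

**Lemma 3.2.1.** In $O(N)$ time, (1.1) can be transformed into data with $\|A\|_1\le1$ and $0\le c\le\frac12\mathbf 1$, increasing each of $m,n,s,N$ by at most a constant factor. For the new data $G\ge0$, and any $x\ge0$, $y\in\mathcal B$ with $G(x,y)\le\varepsilon/4$ yield an $\varepsilon$-solution of (1.1) in $O(N)$ time.

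*Proof.* Translate and rescale the variables, divide $\mathcal L$ by $\xi\eta\|A\|_1$, and add a zero column for the slack in $\mathbf 1^\top x\le\xi$. This gives a problem on $\Delta\times\mathcal B$ with $\|A\|_1\le1$. Shift $c$ so that its least entry is zero, which does not change the gap. A column with $c(j)>2$ never minimizes $c(j)-A_j^\top y$ for $y\in\mathcal B$, so we delete all such columns.

Now append the row $3\cdot\mathbf 1^\top$ to $A$ and the entry $3$ to $b$, and divide $A,b,c$ by 4. Given $x\ge0$, let $x'=x/\mathbf 1^\top x$, or any point of $\Delta$ if $x=0$. Then $\|x-x'\|_1=|1-\mathbf 1^\top x|$. In terms of the data before this last step,
$$c^\top x'+\|b-Ax'\|_1\le c^\top x+\|b-Ax\|_1+3\,|1-\mathbf 1^\top x|.$$
The new row contributes nothing to $\mathcal L(u,y)$ when $u\in\Delta$. Hence $x'$, paired with $y$ without its last entry, has gap at most $4G(x,y)$. Gaps are nonnegative, so $G\ge0$. □

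We use the normalized data until Section 5.3.

### 3.3 Changing weights

The inequality $\ln t\ge1-1/t$, applied to $t=\sqrt{x(j)/p(j)}$, gives
$$H(x,p)^2\le\mathrm{KL}(x\|p). \tag{3.1}$$
The next lemma compares the weights $|A|x$ at two different points.

**Lemma 3.3.1.** Let $x,x'\ge0$ and $z\in[-2,2]^m$. Then

(a) $\langle|A|x',z^2\rangle\le2\langle|A|x,z^2\rangle+8H(x,x')^2$;

(b) $\langle|A|\,|x-x'|,|z|\rangle\le\frac14\langle|A|x,z^2\rangle+6H(x,x')^2$.

*Proof.* Put $\delta=\sqrt{x'}-\sqrt x$ and $a=|A|^\top|z|$. Since $\|A\|_1\le1$, we have $a\le2$ and $a^2\le|A|^\top z^2\le4$ entrywise. Part (a) follows from $x'\le2x+2\delta^2$. Part (b) follows from
$$a\,|x-x'|\le2a\sqrt x\,|\delta|+a\delta^2\le\tfrac14xa^2+6\delta^2 .\qquad\square$$

## 4 Literature Review

### 4.1 Frank-Wolfe methods

Hough and Vavasis [13] prove an $O(1/\sqrt k)$ rate for a regularized version of FWLP, and discuss implementations that use only part of $A$. Hough [12] proves that the Frank-Wolfe iteration converges for smooth monotone variational inequalities. Fictitious play, which is closely related to FWLP, can converge at an arbitrarily slow polynomial rate [1].

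### 4.2 Box-simplex games

Problem (1.1) is also known as a box-simplex game, and it includes box-constrained $\ell_\infty$ regression. Sherman [18] obtained time $\tilde O(N/\varepsilon)$ by weighting the dual coordinates with $|A|x$. Jambulapati and Tian [14] sharpened this to $O(N\ln n/\varepsilon)$.

The coordinate method of Sidford and Tian [19] improves on this when the box has the larger dimension or the box solution has small Euclidean norm. It gives no worst-case improvement when $m\le n$. Jin and Sidford [15] sample single entries and need time $\tilde O((m+n)/\varepsilon^2)$ after preprocessing. This can be better than (1.2) for dense, nearly square matrices.

Interior-point methods take time $\tilde O(nm+m^{2.5})$ [6], and are preferable when $\varepsilon$ is very small.

### 4.3 Other geometries

The exponent $2/3$ is known when the box is replaced by a Euclidean ball or a simplex. It appears in the ball acceleration method of Carmon, Jambulapati, Jin and Sidford [7], and in the matrix-vector complexity bound of Karmarkar, O'Carroll and Sidford [16].

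The closest work to ours is [8], which finds a near-optimal strategy in the ball or simplex in time $\tilde O(nm+n(m/\varepsilon)^{2/3}+m/\varepsilon^2)$. Measuring the box in the Euclidean norm replaces $\varepsilon$ by $\varepsilon/\sqrt m$ in this bound, giving $nm\,\varepsilon^{-2/3}+m^2\varepsilon^{-2}$. The bound (1.2) avoids this loss, exploits sparsity, and returns both a primal and a dual solution.

We use several ideas from this literature:

- the weights $|A|x$, from [18];
- an outer loop combined with a variance-reduced inner loop, from [9];
- sampling entries in proportion to their magnitude, from [15];
- keeping coarse estimates of all column weights and evaluating only the sampled columns exactly, from [8].

Our new ingredients are a pricing rule whose cost is paid for by the total movement of the dual iterates, and a variance-reduced primal estimate that stays nonnegative.

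## 5 Solving Saddle Point Formulations with Partial Pricing

PPLP runs $K$ *epochs* of $T$ steps each. Full passes over $A$ occur only between epochs, and the final error is about $1/(K\sqrt T)$.

Sampling one entry of every column at every step would cost $nTK$ operations. Instead, we read row $i$ at a rate governed by the squared movement of $y(i)$. The mean squared displacements of the epochs will sum to $O(\ln n)$ in expectation, so this part of the cost drops to about $nT$.

Fix the weights
$$w=\frac{\mathbf 1}{2m}+\frac{|A|\mathbf 1}{2n},\qquad\text{so that}\quad \mathbf 1^\top w\le1,\quad w\ge\frac{\mathbf 1}{2m},\quad |A|\mathbf 1\le2nw. \tag{5.1}$$

---

**Algorithm 5.1** PPLP.

**Input:** Normalized data $A,b,c$ and positive integers $T,K$.

Set $\lambda=\sqrt T/32$, $p_0=\mathbf 1/n$, $q_0=q_{-1}=0$ and $d_0=w+|A|p_0$. For $k=0,\dots,K-1$:

1. Run Algorithm 5.2 on $(p_k,q_k,d_k)$ to obtain $(\tilde x_k,\bar y_k)$.
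2. Compute $g_k=c-A^\top\bar y_k$ and $f_k=b-A\tilde x_k$.
3. Let $p_{k+1}\in\Delta$ be proportional to $p_k\exp\big(-\frac1{25}[\lambda g_k+\frac12|A|^\top(q_k^2-q_{k-1}^2)]\big)$.
4. Set $d_{k+1}=w+|A|p_{k+1}$ and $q_{k+1}=\operatorname{clip}\big((d_kq_k+\lambda f_k)/d_{k+1}\big)$.

**Return** $x^{\rm out}=\frac1K\sum_k\tilde x_k$ and $y^{\rm out}=\frac1K\sum_k\bar y_k$.

---

A *sample of column $j$* is a random vector $\omega$ that equals $\operatorname{sgn}(A(i,j))\,e_i$ with probability $|A(i,j)|$, for each $i$, and is zero otherwise. Thus $\mathbb E\,\omega=A_j$ and $\|\omega\|_2\le1$. All samples are independent. A column is *short* if it has at most $T$ nonzeros, and *long* otherwise. There are at most $N/T$ long columns.

At step $t$, an epoch uses a vector of sampling rates $r_t$. It must be determined by the earlier steps and satisfy
$$r_t\ge4m\,(x_t+p). \tag{5.2}$$
We construct $r_t$ in Section 5.2.

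---

**Algorithm 5.2** One epoch.

**Input:** A center $(p,q)\in\Delta\times\mathcal B$ with $p>0$, and $d=w+|A|p$.

Set $\beta=1/T$, $h=1/(4\sqrt T)$, $g=c-A^\top q$, $y_0=q$, $\ell_1=0$, $Z_1=0$ and $\theta_1=h$. For $t=1,\dots,T$:

1. Define, without computing it, $x_t=p\exp(\ell_t-\theta_tg)$.
2. Independently for each $j$, draw column $j$ a Poisson number of times with mean $r_t(j)$. Start from $\tilde f_t=b-Ap$ and $\tilde\psi_t=0$. For each draw of $j$, take a sample $\omega$ of column $j$ and update
$$\tilde f_t\leftarrow\tilde f_t-\frac{x_t(j)-p(j)}{r_t(j)}\,\omega,\qquad \tilde\psi_t(j)\leftarrow\tilde\psi_t(j)+\frac{[x_t(j)-p(j)]_+}{r_t(j)} .$$
3. Set $y_t=\operatorname{clip}\big(\beta q+(1-\beta)y_{t-1}+h\tilde f_t/d\big)$ and $z_t=y_t-q$.
4. Define $a_t(j)=A_j^\top z_t$ for short columns. For long columns let $a_t(j)=\omega^\top z_t$, using a new sample $\omega$ of column $j$. Put
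$$\ell_{t+1}=(1-\beta)(\ell_t+ha_t),\quad Z_{t+1}=(1-\beta)(Z_t+hz_t),\quad \theta_{t+1}=(1-\beta)\theta_t+h .$$

After the loop, choose for each $j$ a list of $\lceil4mT\,p(j)\rceil$ independent uniform times $t\in\{1,\dots,T\}$. Let $\tilde\phi(j)$ be the average of $\min\{x_t(j),p(j)\}$ over that list.

**Return** $\tilde x=\tilde\phi+\frac1T\sum_t\tilde\psi_t$ and $\bar y=\frac1T\sum_ty_t$.

---

For a short column we have $\ell_t(j)=A_j^\top Z_t$. We therefore store $\ell_t(j)$ only for long columns, and price a short column exactly only when $x_t(j)$ is requested.

### 5.1 Theoretical results

We begin with the updates of the centers. Put $R=25\ln n+2$ and
$$D_k(u,v)=\mathrm{KL}(u\|p_k)+\tfrac14\|v-q_k\|_{d_k}^2 .$$

**Lemma 5.1.1.** For any vectors $g_k,f_k$ and all $(u,v)\in\Delta\times\mathcal B$,
$$\sum_{k=0}^{K-1}\Big(\lambda\langle g_k,p_{k+1}-u\rangle+\lambda\langle f_k,v-q_{k+1}\rangle+D_k(p_{k+1},q_{k+1})\Big)\le R .$$

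*Proof.* Write $P_k=\mathrm{KL}(p_{k+1}\|p_k)$, $Q_k=\|q_{k+1}-q_k\|_{d_k}^2$ and $\chi_k=q_{k+1}^2-q_k^2$, with $\chi_{-1}=0$. The update of $p$ gives
$$\big\langle\lambda g_k+\tfrac12|A|^\top\chi_{k-1},\,p_{k+1}-u\big\rangle=25\big(\mathrm{KL}(u\|p_k)-\mathrm{KL}(u\|p_{k+1})-P_k\big).$$
We have $\mathrm{KL}(u\|p_0)\le\ln n$ and $\sum_{k\le K-2}\langle|A|u,\chi_k\rangle=\langle|A|u,q_{K-1}^2\rangle\le1$. Summing over $k$,
$$\lambda\sum_k\langle g_k,p_{k+1}-u\rangle\le25\ln n+\tfrac12-25\sum_kP_k-\tfrac12\sum_{k\le K-2}\langle|A|p_{k+2},\chi_k\rangle. \tag{5.3}$$

The point $q_{k+1}$ minimizes $\frac12\|y\|^2_{d_{k+1}}-\langle d_kq_k+\lambda f_k,y\rangle$ over $\mathcal B$. With $\Phi_k=\langle d_k,q_kv-q_k^2\rangle$, its optimality condition gives
$$\lambda\langle f_k,v-q_{k+1}\rangle\le\langle d_{k+1}q_{k+1}-d_kq_k,\,v-q_{k+1}\rangle=\Phi_{k+1}-\Phi_k+\tfrac12\langle d_k,\chi_k\rangle-\tfrac12Q_k .$$
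Here $\Phi_0=0$ and $\Phi_K\le\mathbf 1^\top d_K/4\le\frac12$. Also $\sum_k\langle w,\chi_k\rangle\le1$ and $\langle|A|p_{K-1},\chi_{K-1}\rangle\le1$. Hence
$$\lambda\sum_k\langle f_k,v-q_{k+1}\rangle\le\tfrac32-\tfrac12\sum_kQ_k+\tfrac12\sum_{k\le K-2}\langle|A|p_k,\chi_k\rangle. \tag{5.4}$$

Since $|\chi_k|\le2|q_{k+1}-q_k|$, Lemma 3.3.1(b) and (3.1) give
$$\tfrac12\langle|A|(p_k-p_{k+2}),\chi_k\rangle\le\tfrac14Q_k+6H(p_k,p_{k+2})^2\le\tfrac14Q_k+12(P_k+P_{k+1}).$$
Adding (5.3) and (5.4) now gives the upper bound $R-\sum_k(P_k+\frac14Q_k)$, as required. □

The next two lemmas concern one epoch, with expectations conditioned on its input. All iterates of the epoch are bounded, and by (5.2) all estimators have finite variance. Define
$$\bar x=\frac1T\sum_tx_t,\qquad \alpha=\frac1T\sum_t\mathrm{KL}(x_t\|p),\qquad \nu=\frac1T\sum_t\|z_t\|_d^2,\qquad \zeta_t=b-Ax_t-\tilde f_t .$$

**Lemma 5.1.2.** Suppose (5.2) holds.

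(a) Conditioned on the steps before $t$, we have $\mathbb E\,\zeta_t=0$ and $\mathbb E\|\zeta_t\|_{1/d}^2\le\mathrm{KL}(x_t\|p)$.

(b) We have $\tilde x\ge0$, $\mathbb E(\tilde x-\bar x)=0$ and $\mathbb E\|A(\tilde x-\bar x)\|_{1/d}^2\le3\,\mathbb E\alpha/T$.

*Proof.* By (5.1), $\|\cdot\|_{1/d}^2\le2m\|\cdot\|_2^2$. The vector $\tilde f_t$ is unbiased, and the variance formula for a compound Poisson sum gives
$$\mathbb E\|\zeta_t\|_{1/d}^2\le2m\sum_j\frac{(x_t(j)-p(j))^2}{r_t(j)}\le\frac12\sum_j\frac{(x_t(j)-p(j))^2}{x_t(j)+p(j)}\le H(x_t,p)^2 .$$
With (3.1), this proves (a).

For (b), nonnegativity is clear. Write $x_t=\phi_t+\psi_t$, where $\phi_t=\min\{x_t,p\}$ and $\psi_t=[x_t-p]_+$. The vectors $\tilde\psi_t-\psi_t$ are martingale differences. The computation above, with $\|A_j\|_2\le1$, bounds the conditional mean of $\|A(\tilde\psi_t-\psi_t)\|^2_{1/d}$ by $\mathrm{KL}(x_t\|p)$. Their average therefore contributes at most $\mathbb E\alpha/T$.

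Conditioned on the whole loop, $\tilde\phi$ has independent entries and mean $\frac1T\sum_t\phi_t$. Its contribution is at most
$$2m\sum_j\frac1{4mT\,p(j)}\cdot\frac1T\sum_t[p(j)-x_t(j)]_+^2\le\frac2T\cdot\frac1T\sum_tH(x_t,p)^2\le\frac{2\alpha}T .$$
The cross term has mean zero, by the same conditioning. □

**Lemma 5.1.3.** Suppose (5.2) holds, and let $D(u,v)=\mathrm{KL}(u\|p)+\frac14\|v-q\|_d^2$. Then
$$\mathbb E\max_{(u,v)\in\Delta\times\mathcal B}\Big(\lambda\big[\mathcal L(\tilde x,v)-\mathcal L(u,\bar y)\big]-D(u,v)\Big)\le-\tfrac1{32}\,\mathbb E(\alpha+\nu).$$

*Proof.* Write $hT[\mathcal L(\tilde x,v)-\mathcal L(u,\bar y)]=T_1+T_2+T_3$, where
$$T_1=h\sum_t\langle g-A^\top z_t,x_t-u\rangle,\quad T_2=h\sum_t\langle b-Ax_t,v-y_t\rangle,\quad T_3=hT\big[\mathcal L(\tilde x,v)-\mathcal L(\bar x,v)\big].$$
We bound each term by a multiple of $D(u,v)$ plus a random variable $\Xi_i$ that does not depend on $(u,v)$. Recall that $h^2T=\frac1{16}$ and $\beta T=1$.

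*The term $T_1$.* Let $x'_1=p$ and $x'_{t+1}=x_t\exp(ha_t)$, so that $x_t=p^\beta(x'_t)^{1-\beta}\exp(-hg)$. The function
$$x\mapsto h\langle g,x\rangle+\beta\,\mathrm{KL}(x\|p)+(1-\beta)\,\mathrm{KL}(x\|x_t')$$
differs from $\mathrm{KL}(x\|x_t)$ by a constant. Comparing its values at $u$ and $x_t$ gives
$$h\langle g,x_t-u\rangle+\beta\,\mathrm{KL}(x_t\|p)\le\beta\,\mathrm{KL}(u\|p)+\mathrm{KL}(u\|x'_t)-\mathrm{KL}(u\|x_t).$$
Since $|ha_t|\le1$ and $\exp(r)\le1+r+r^2$ for $|r|\le1$,
$$h\langle a_t,u-x_t\rangle\le\mathrm{KL}(u\|x_t)-\mathrm{KL}(u\|x'_{t+1})+h^2\langle x_t,a_t^2\rangle .$$
Add these inequalities and sum over $t$. With $S=h\sum_t(A^\top z_t-a_t)$, we obtain
$$T_1\le2\,\mathrm{KL}(u\|p)-\alpha+h^2\sum_t\langle x_t,a_t^2\rangle+h\sum_t\langle a_t-A^\top z_t,x_t\rangle+\langle S,u\rangle. \tag{5.5}$$

Conditioned on everything up to the computation of $y_t$, we have $\mathbb E\,a_t=A^\top z_t$ and $\mathbb E\,a_t^2\le|A|^\top z_t^2$. So the fourth term of (5.5) has mean zero. By Lemma 3.3.1(a), the third has mean at most $\frac1{16}\mathbb E(2\nu+8\alpha)$.

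For the last term, let $W=h^2\sum_t|A|^\top z_t^2$. Each increment of $S(j)$ has conditional mean zero, magnitude at most $4h\le1$, and conditional variance at most the corresponding increment of $W(j)$. Hence $\mathbb E\exp(S(j)-W(j))\le1$. Fenchel's inequality and Lemma 3.3.1(a) give
$$\langle S-W,u\rangle\le\mathrm{KL}(u\|p)+\langle p,\exp(S-W)-\mathbf 1\rangle,\qquad \langle W,u\rangle\le\tfrac1{16}\big(2\nu+8\,\mathrm{KL}(u\|p)\big).$$
Altogether,
$$T_1\le\tfrac72\mathrm{KL}(u\|p)+\Xi_1,\qquad \mathbb E\,\Xi_1\le\mathbb E\big(\tfrac14\nu-\tfrac12\alpha\big).$$

*The term $T_2$.* The point $y_t$ minimizes
$$-h\langle\tilde f_t,y\rangle+\tfrac\beta2\|y-q\|_d^2+\tfrac{1-\beta}2\|y-y_{t-1}\|_d^2$$
over $\mathcal B$. By strong convexity,
$$h\langle\tilde f_t,v-y_t\rangle+\tfrac\beta2\|z_t\|_d^2\le\tfrac\beta2\|v-q\|_d^2+\tfrac12\|v-y_{t-1}\|_d^2-\tfrac12\|v-y_t\|_d^2 .$$
Summing gives $h\sum_t\langle\tilde f_t,v-y_t\rangle\le\|v-q\|_d^2-\frac12\nu$. The rest of $T_2$ is
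$$h\sum_t\langle\zeta_t,v-y_t\rangle\le\tfrac12\|v-q\|_d^2+\tfrac{h^2}2\Big\|\sum_t\zeta_t\Big\|_{1/d}^2+h\sum_t\langle\zeta_t,q-y_t\rangle .$$
By Lemma 5.1.2(a), the middle term has mean at most $\frac1{32}\mathbb E\alpha$.

Let $\hat y_t$ be the point that step 3 would produce from $b-Ax_t$ in place of $\tilde f_t$. It is determined by the earlier steps, and $|y_t-\hat y_t|\le h|\zeta_t|/d$. So the last term has mean at most $h^2\sum_t\mathbb E\|\zeta_t\|_{1/d}^2\le\frac1{16}\mathbb E\alpha$. Therefore
$$T_2\le\tfrac32\|v-q\|_d^2+\Xi_2,\qquad \mathbb E\,\Xi_2\le\mathbb E\big(\tfrac3{32}\alpha-\tfrac12\nu\big).$$

*The term $T_3$.* We have $T_3=hT\langle g,\tilde x-\bar x\rangle-hT\langle v-q,A(\tilde x-\bar x)\rangle$. Young's inequality and Lemma 5.1.2(b) give
$$T_3\le\tfrac12\|v-q\|_d^2+\Xi_3,\qquad \mathbb E\,\Xi_3\le\tfrac12h^2T^2\cdot\tfrac3T\,\mathbb E\alpha=\tfrac3{32}\mathbb E\alpha .$$

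The three bounds add up to at most $8D(u,v)+\Xi$, where $\mathbb E\,\Xi\le-\frac14\mathbb E(\alpha+\nu)$. Since $\lambda=hT/8$, dividing by 8 proves the lemma. □

Let $\alpha_k$ and $\nu_k$ be the values of $\alpha$ and $\nu$ in epoch $k$. The following theorem bounds the error and the total movement together.

**Theorem 5.1.4.** If (5.2) holds at every step, then
$$\mathbb E\,G(x^{\rm out},y^{\rm out})\le\frac{32R}{K\sqrt T}\qquad\text{and}\qquad\sum_k\mathbb E(\alpha_k+\nu_k)\le32R .$$

*Proof.* Let $\Gamma_k(u,v)=\mathcal L(\tilde x_k,v)-\mathcal L(u,\bar y_k)$ and $E_k=\max_{\Delta\times\mathcal B}(\lambda\Gamma_k-D_k)$. The function $\Gamma_k$ is affine with gradient $(-g_k,f_k)$. Expanding it at $(p_{k+1},q_{k+1})$ gives
$$\lambda\Gamma_k(u,v)\le E_k+D_k(p_{k+1},q_{k+1})+\lambda\langle g_k,p_{k+1}-u\rangle+\lambda\langle f_k,v-q_{k+1}\rangle .$$
Sum over $k$, apply Lemma 5.1.1, and maximize over $(u,v)$. This yields $\lambda K\,G(x^{\rm out},y^{\rm out})\le R+\sum_kE_k$. By Lemma 5.1.3,
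$$\lambda K\,\mathbb E\,G(x^{\rm out},y^{\rm out})+\tfrac1{32}\sum_k\mathbb E(\alpha_k+\nu_k)\le R .$$
Both terms on the left are nonnegative, so each is at most $R$. □

### 5.2 Computing the rates from part of $A$

Condition (5.2) requires $x_t$ only up to a constant factor, so we need $\ell_t$ only up to an additive constant. For each short column we keep an estimate $\hat\ell_t(j)$, which is zero at the start of an epoch. Let $\gamma=\ln(200nK)$.

**Pricing rule.** After step $t$, put $\delta_t=Z_{t+1}-Z_t$, and for each row $i$ put
$$\mu_t(i)=\gamma\big(T\delta_t(i)^2+1/T\big).$$
Independently, read each entry $A(i,j)$ of a short column a Poisson number of times with mean $\mu_t(i)|A(i,j)|$. Each reading adds $\operatorname{sgn}(A(i,j))\,\delta_t(i)/\mu_t(i)$ to $\hat\ell(j)$.

Let $\hat g$ be $g$ rounded to the nearest multiples of $1/\sqrt T$. Define
$$\hat x_t(j)=p(j)\exp\big(\hat\ell_t(j)-\lfloor\theta_t\rfloor\,\hat g(j)\big)$$
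for short columns, and $\hat x_t(j)=x_t(j)$ for long columns. The rates are
$$r_t=4m\big(\exp(5)\,\hat x_t+p\big).$$

The sequence $\theta_t$ is increasing and at most $\sqrt T/4$, and $\|g\|_\infty\le2$. If $|\hat\ell_t(j)-\ell_t(j)|\le2$ for all short columns, it follows that $|\ln(\hat x_t/x_t)|\le5$ entrywise. In that case
$$4m(x_t+p)\le r_t\le4m\exp(10)\,(x_t+p). \tag{5.6}$$

For the analysis, define the *ideal run* to be the run in which $\hat\ell_t(j)$ is projected onto $[\ell_t(j)-2,\ell_t(j)+2]$ whenever rates are formed. It always satisfies (5.6), so Theorem 5.1.4 applies to it. We couple the two runs so that they agree until a projection first has an effect. The ideal run is not charged for its projections.

**Lemma 5.2.1.** The actual and ideal runs coincide with probability at least $0.99$.

*Proof.* Fix an epoch and a short column $j$, and let $\epsilon_t=\hat\ell_t(j)-\ell_t(j)$. Condition on everything before the pricing rule is applied at step $t$. The expected increment of $\hat\ell(j)$ is $A_j^\top\delta_t$, which is the increment of $\ell(j)$.

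Put $J_i=\gamma\operatorname{sgn}(A(i,j))\,\delta_t(i)/\mu_t(i)$. Then $|J_i|\le\frac12$ and $\mu_t(i)J_i^2\le\gamma/T$. The Poisson moment generating function gives
$$\mathbb E\exp\big(\pm\gamma(\epsilon_{t+1}-\epsilon_t)\big)=\exp\Big(\sum_i\mu_t(i)|A(i,j)|\big(\exp(\pm J_i)-1\mp J_i\big)\Big)\le\exp(\gamma/T).$$
Thus $\exp(\pm\gamma\epsilon_t-\gamma(t-1)/T)$ are nonnegative supermartingales starting at 1. By the maximal inequality, $\max_t|\epsilon_t|>2$ has probability at most $2\exp(-\gamma)$. A union bound over columns and epochs finishes the proof. □

**Lemma 5.2.2.** Let $\sigma=\min\{s,T\}$ and suppose $T=O(N)$. The ideal run has expected cost
$$O\big(K(N+mT\sigma)+nT\big)\cdot\ln^{O(1)}(NK).$$

*Proof.* We build alias tables for the rows and columns of $|A|$ once, in $O(N)$ time. They let us sample an entry of a given row or column in $O(1)$ time. To generate a family of independent Poisson counts, we generate their total and then draw that many indices. The remaining costs fall into five groups.

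*Explicit updates.* The work between epochs is $O(N)$. Within an epoch, updating $y_t$, $Z_t$, $\mu_t$ and the long columns, and rebuilding an alias table for the long columns, costs $O(m+N/T)$ per step. We store all $Z_t$, and all $x_t(j)$ for long columns. This costs $O(N+mT)$ per epoch.

*Sampling from $\hat x_t$.* Group the short columns by the value of $\hat g(j)$, which gives $O(\sqrt T)$ groups. For each group, keep a binary sum tree with leaves $p(j)\exp(\hat\ell(j))$. Keep a top tree whose leaves are the group totals multiplied by $\exp(-\lfloor\theta_t\rfloor\hat g)$. Drawing a column or changing one $\hat\ell(j)$ then takes $O(\ln N)$ time. The top tree is rebuilt only when $\lfloor\theta_t\rfloor$ changes, which costs $O(T)$ per epoch in total. Draws from $p$ use a separate alias table.

*Drawn columns.* We have $\mathbf 1^\top x_t\le2+2\,\mathrm{KL}(x_t\|p)$ by (3.1). By (5.6), step $t$ therefore makes $O(m(1+\mathrm{KL}(x_t\|p)))$ draws in expectation. Each takes $O(\sigma+\ln N)$ time, including the exact evaluation of $x_t(j)$. By Theorem 5.1.4, the expected total over all epochs is $O(mT(K+R)(\sigma+\ln N))$.

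*Computing $\tilde\phi$.* Column $j$ is evaluated at most $1+4mT\,p(j)$ times. The cost is $O(N+mT\sigma)$ per epoch.

*The pricing rule.* Entrywise, $\delta_t=(1-\beta)hz_t-\beta Z_t$ and $Z_t^2\le h^2T\sum_{t'}z_{t'}^2$. Hence
$$T\sum_t\delta_t^2\le4h^2T\sum_tz_t^2=\tfrac14\sum_tz_t^2 .$$
By (5.1) and $w\le d$, the expected number of readings in epoch $k$ is at most
$$\mathbb E\sum_t\langle\mu_t,|A|\mathbf 1\rangle\le\gamma\,\mathbb E\sum_t\Big(2nT\|\delta_t\|_w^2+\frac nT\Big)\le\gamma n\Big(\frac T2\,\mathbb E\nu_k+1\Big).$$
Theorem 5.1.4 bounds the sum over all epochs by $\gamma n(16RT+K)$. Each reading takes $O(\ln N)$ time. □

### 5.3 Choosing $T$ and $K$

**Theorem 5.3.1.** For every instance of (1.1), with $\mathcal Y$ any product of closed intervals of length at most $2\eta$, an $\varepsilon$-solution can be computed in expected time
$$\tilde O\Big(N+N^{2/3}n^{1/3}\varepsilon^{-2/3}+\min\{\sqrt{Nms},\,N^{3/4}m^{1/4}\}\,\varepsilon^{-1}\Big).$$
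The returned pair is always an $\varepsilon$-solution; only the running time bound is in expectation.

*Proof.* The bound is increasing in $m,n,s,N$, so by Lemma 3.2.1 we may work with the normalized data. Put
$$\tau_1=\Big(\frac N{n\varepsilon}\Big)^{2/3},\quad \tau_2=\max\Big\{\frac N{ms},\sqrt{\frac Nm}\Big\},\quad T=\lceil\min\{\tau_1,\tau_2\}\rceil,\quad K=\Big\lceil\frac{2560R}{\varepsilon\sqrt T}\Big\rceil .$$
Both $\tau_1$ and $\tau_2$ are at least 1. From $T\le2\tau_2$ we get $T=O(N)$ and $mT\min\{s,T\}\le4N$. From $T\le2\tau_1$ we get $nT\le2N^{2/3}n^{1/3}\varepsilon^{-2/3}$. Finally,
$$NK=\tilde O\Big(N+\frac N{\varepsilon\sqrt{\tau_1}}+\frac N{\varepsilon\sqrt{\tau_2}}\Big),$$
and these are the three terms in the statement. By Lemma 5.2.2, the expected cost of the ideal run satisfies the stated bound.

Theorem 5.1.4 gives $\mathbb E\,G\le\varepsilon/80$ in the ideal run. By Markov's inequality, $G>\varepsilon/4$ has probability at most $0.05$. The probability that the cost exceeds 20 times its expected bound is also at most $0.05$. With Lemma 5.2.1, the actual run produces an $\varepsilon$-solution within that time limit with probability at least $0.89$.

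We stop a run at the time limit, check the gap of any output in $O(N)$ time, and repeat until the check succeeds. The expected number of runs is less than 2. □

Since $n\le N$ and $N^{3/4}m^{1/4}\varepsilon^{-1}=(N\varepsilon^{-2/3})^{3/4}(m\varepsilon^{-2})^{1/4}$, the running time is also $\tilde O(N\varepsilon^{-2/3}+m\varepsilon^{-2})$.

### 5.4 Restarting PPLP

Restarts give linear convergence for sharp problems, as they do for PDLP [4]. Let $\mathcal Y=[-\eta,\eta]^m$ and $\varphi(y)=\min_{x\in\mathcal X}\mathcal L(x,y)$. Let $\mathcal Y^*$ be the set of maximizers of $\varphi$ over $\mathcal Y$, and $\varphi^*$ the maximum. The function $\varphi$ is concave and piecewise linear. By Hoffman's theorem [10], there is a $\kappa\ge1$ such that
$$\operatorname{dist}_\infty(y,\mathcal Y^*)\le\kappa\,\frac{\varphi^*-\varphi(y)}{\xi\|A\|_1}\qquad\text{for all }y\in\mathcal Y. \tag{5.7}$$

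**Corollary 5.4.1.** Given a $\kappa$ satisfying (5.7) and $0<\delta\le\eta/2$, a point within $\ell_\infty$ distance $\delta$ of $\mathcal Y^*$ can be found in expected time
$$\tilde O\Big(N+N^{2/3}n^{1/3}\kappa^{2/3}+\min\{\sqrt{Nms},\,N^{3/4}m^{1/4}\}\,\kappa\Big)\cdot\ln\frac\eta\delta ,$$
where $\tilde O$ hides powers of $\ln(N\kappa)$.

*Proof.* Start with $y=0$ and $r=\eta$, so that $\operatorname{dist}_\infty(y,\mathcal Y^*)\le r$. The box $\{y'\in\mathcal Y:\|y'-y\|_\infty\le r\}$ meets $\mathcal Y^*$. Apply Theorem 5.3.1 to this box, with $r$ in place of $\eta$ and $\varepsilon=1/(2\kappa)$. The resulting $y'$ satisfies $\varphi^*-\varphi(y')\le r\xi\|A\|_1/(2\kappa)$. By (5.7), it is within $r/2$ of $\mathcal Y^*$. Replace $(y,r)$ by $(y',r/2)$ and repeat. □

The same scheme with the solver of [14] costs $\tilde O(N\kappa)\ln(\eta/\delta)$.

### 5.5 Two applications

Both applications use the following rounding step, in the style of [3, 17]. Suppose $A$ has entries in $\{0,1\}$ and $x,b\ge0$. Go through the rows, and whenever a row exceeds its bound, scale down its variables until it meets the bound. In $O(N)$ time this gives
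$$0\le x'\le x,\qquad Ax'\le b,\qquad \mathbf 1^\top(x-x')\le\|[Ax-b]_+\|_1. \tag{5.8}$$

**Corollary 5.5.1.** Fix $r\ge2$.

(a) Given $r$ probability distributions on $d$ points and a cost tensor with entries in $[0,1]$, an exactly feasible transport plan with cost within $\varepsilon$ of optimal can be found in expected time $\tilde O(d^{\,r}\varepsilon^{-2/3}+d^{(r+1)/2}\varepsilon^{-1})$.

(b) Given a hypergraph with $m$ non-isolated vertices and $n$ nonempty edges of size at most $r$, a fractional matching of at least $1-\varepsilon$ times the maximum size can be found in expected time $\tilde O(n\varepsilon^{-2/3}+\sqrt{mn}\,\varepsilon^{-1})$.

*Proof.* For (a), let $Ax=b$ be the marginal constraints and take $\xi=\eta=1$. Here $n=d^{\,r}$, $m=rd$ and $s=\|A\|_1=r$. An $(\varepsilon/r)$-solution satisfies $c^\top x+\|b-Ax\|_1\le\mathrm{OPT}+\varepsilon$.

Apply (5.8). The $r$ residual marginals of $x'$ are nonnegative and have the common mass
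$$\pi=1-\mathbf 1^\top x'\le\|[b-Ax]_+\|_1+\|[Ax-b]_+\|_1=\|b-Ax\|_1 .$$
If $\pi>0$, add their tensor product divided by $\pi^{r-1}$. The result is a feasible plan of cost at most $c^\top x+\pi$.

For (b), let $A$ be the incidence matrix, and let $M$ be the size of a greedy maximal matching. Then $M\le\mathrm{OPT}\le rM$. Take $c=-\mathbf 1$, $b=\mathbf 1$, $\xi=rM$, $\eta=1$ and $\mathcal Y=[-1,0]^m$. An $(\varepsilon/r^2)$-solution satisfies $\mathbf 1^\top x-\|[Ax-b]_+\|_1\ge\mathrm{OPT}-\varepsilon M$. Now apply (5.8). □

The classical first-order bounds for these problems are $\tilde O(d^{\,r}/\varepsilon)$ [5] and $\tilde O(n/\varepsilon)$ [2]. The improvement matters mainly for $r\ge3$, since for $r=2$ both problems reduce to network flow.

## 6 Conclusions and Future Work

Using only part of the constraint matrix gives a provable advantage for the formulation (1.1). When $N\ge m\varepsilon^{-4/3}$, PPLP reaches relative gap $\varepsilon$ with the expected work of $\tilde O(\varepsilon^{-2/3})$ passes over $A$, compared with $\tilde O(1/\varepsilon)$ passes for Sherman's method. The saving comes from one estimate, Theorem 5.1.4, which controls both the error and the amount of pricing.

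We do not know whether the exponent $2/3$ is optimal for algorithms that can read individual entries. In particular, we have not determined whether time $\tilde O(N+m\cdot\mathrm{poly}(1/\varepsilon))$ is possible. Our analysis assumes exact real arithmetic and makes no attempt to optimize constants. A finite-precision analysis and numerical comparisons with FWLP and PDLP are left for future work.
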